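# Diffusion Quasi-Monte Carlo at the Optimal Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately an expectation under a diffusion model can be computed from $O(N)$ generated samples. Known quasi-Monte Carlo (QMC) guarantees for these models assume a smooth target density and a vector field with bounded derivatives, and their constants depend on the ambient dimension $d$. We give a method with none of these restrictions. For an arbitrary target in the unit ball of $\mathbb R^d$, it draws $5N$ samples, makes $O(N\log N)$ calls to a denoiser whose $L^2$ error is at most $1/N$, and keeps $N$ of the samples.

If the support has intrinsic dimension $k$, the plain average over these points integrates every function of smoothness $s$ with root-mean-square error $\widetilde O(N^{-1/2-s/k}+N^{-1})$. Neither the constant nor the logarithmic factor depends on $d$. The general bound is stated through covering numbers, and for every support it is optimal among equal-weight rules up to logarithms. We also show that latent points chosen independently of the target, such as scrambled Sobol' points, cannot in general beat the Monte Carlo rate once $d$ exceeds a constant multiple of $N$.

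## 1 Introduction

Generative models are increasingly used to compute ensemble means, forecast statistics and posterior expectations. In each case the goal is an integral
$$
\pi(f)=\int_{\mathbb R^d} f(y)\,\pi(\mathrm dy),
$$
where the target $\pi$ is available through a trained network. Monte Carlo (MC) with $N$ samples has root-mean-square error (RMSE) of order $N^{-1/2}$, and every sample costs many network evaluations.

Randomized QMC reaches RMSE $O(N^{-1+\varepsilon})$ on the unit cube for sufficiently regular integrands (Owen 2006). Recent work carries this rate to other targets through learned transport maps (Liu 2024; Zeng and Chen 2026). Chen and Yu (2026) treat the Euler-discretized probability flow of a diffusion model. Their importance sampling estimator needs a smooth target density that can be evaluated, and their analysis needs a vector field with bounded derivatives up to order $d+1$. They observe variance reduction at $d=784$ and $d=40{,}960$, where importance weights cannot be used, and they leave singular vector fields and the dependence on dimension open. These are the cases of main interest for diffusion models, whose targets often lie on low-dimensional sets and have no density.

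Other methods that beat MC need information that such a model does not supply. Control neighbors attain $N^{-1/2-s/k}$ for $s\le1$ and Ahlfors-regular targets, using the masses of Voronoi cells (Leluc et al. 2023). Stein control functionals use the score of a smooth density and have rates that depend on $d$ (Oates et al. 2019). Compressing a pool of samples cannot improve on the MC error of the pool (Dwivedi and Mackey 2024; Bansal and Jiang 2025). Online thinning reaches QMC accuracy from $O(N)$ uniform samples on the cube, by balancing Haar functions whose integrals are known (Dwivedi et al. 2019; Ezeunala, Jha, and Jiang 2026).

We show that the denoiser supplies the missing information. The empirical measure of a pilot sample has a denoiser in closed form. Itô's formula writes the integration error of the pilot as an expectation involving the difference between this denoiser and the true one. The difference is small at every noise level that the pilot resolves, so the error of the pilot can be estimated with small variance. We use this estimate to steer an online thinning procedure. Control variates from Itô's formula are classical (Newton 1994), and Wang (2026) relates denoising residuals to polynomial moments for a Gaussian baseline. To our knowledge, no earlier method obtains a polynomial improvement over MC for general singular targets from samples and denoiser values.

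**Contributions.**

1. For every target on a compact subset $K$ of the unit ball, we construct an equal-weight rule whose RMSE at smoothness $s$ is at most
$$
(\log N)^{C(s)}\,\frac1N\sup_{0<r\le1}r^s\sqrt{\min\{N,\mathcal N(r)\}},
$$
where $\mathcal N(r)$ is the covering number of $K$ (Theorem 5.8). For smooth integrands this gives the rate $N^{-1+\varepsilon}$ for every compactly supported target.
2. The points do not depend on the integrand, and the denoiser is queried only at noised samples from the target. With a high-accuracy sampler, the method improves on the $\varepsilon^{-2}$ cost of MC in total network evaluations (Corollary 5.9).
3. We prove a matching lower bound for every $K$ (Theorem 6.1). We also prove that target-independent latent designs admit no such guarantee (Theorem 6.2).

**Organization.** Section 2 fixes the setting and Section 3 defines the method. Section 4 analyzes the thinning step under general assumptions, which Section 5 verifies for the diffusion construction. Section 6 contains the lower bounds and Section 7 concludes.

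## 2 Background

### 2.1 Integrands and the benchmark rate

Throughout, $s\ge1$ and $N\ge8$ are integers, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $\pi$ is a probability measure on a compact set $K\subset\mathbb B$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C,c>0$ depend only on $s$.

Let $\mathcal F_s$ be the set of $f\in C^{s-1}(\mathbb B)$ such that $|\nabla^qf(0)|\le1$ for $q<s$ and $\nabla^{s-1}f$ is 1-Lipschitz. Up to normalization, $\mathcal F_1$ consists of the Lipschitz functions and $\mathcal F_2$ of the functions with Lipschitz gradient. If $P_af$ is the Taylor polynomial of degree $s-1$ at $a$, then
$$
|\nabla^q(f-P_af)(y)|\le|y-a|^{s-q},\qquad q<s. \tag{1}
$$
We measure the size of a function $g$ near $y$ at scale $r$ by
$$
\|g\|_{y,r}^2=\sum_{q<s}r^{2q}|\nabla^qg(y)|^2 .
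$$

Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ that cover $K$, and set
$$
\mathcal R_s(K,N)=\frac1N\sup_{0<r\le1}r^s\sqrt{\min\{N,\mathcal N(r)\}} .
$$
If $\mathcal N(r)\le(A/r)^k$ for all $r\le1$, then
$$
\mathcal R_s(K,N)\le A^s\,N^{-1/2-\min\{s/k,\,1/2\}}. \tag{2}
$$
Every $K$ satisfies this with $k=d$ and $A=3$.

### 2.2 Diffusion models and the denoiser

We parametrize the noising process by its signal-to-noise ratio, as in stochastic localization (El Alaoui and Montanari 2022). Let $Y\sim\pi$, let $W$ be an independent Brownian motion, and put
$$
X_t=tY+W_t .
$$
Then $X_t/t$ is $Y$ plus Gaussian noise of variance $1/t$. The law $\pi_t$ of $Y$ given $(X_u)_{u\le t}$ has density
$$
\omega_t(y)\propto\exp\big(\langle X_t,y\rangle-t|y|^2/2\big)
$$
with respect to $\pi$. Its mean $m_t=m(t,X_t)$ is the exact denoiser, which is equivalent to the score by Tweedie's formula.

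We are given an approximation $D(t,x)$. After a projection, we may assume that it takes values in $\mathbb B$. Its error up to time $T$ is the usual excess denoising loss,
$$
\delta^2=\int_0^T\mathbb E\,|D(t,X_t)-m_t|^2\,\mathrm dt. \tag{3}
$$

### 2.3 Two moment inequalities

Let $d_n$ be real martingale differences, and let $\mathbb E_{n-1}$ denote expectation given the past. For $p\ge2$, Pinelis (1994, Theorem 4.1) proves, with an absolute constant,
$$
\Big\|\sum_nd_n\Big\|_p\le C\sqrt p\,\Big\|\sum_n\mathbb E_{n-1}d_n^2\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_n|d_n|\big\|_p . \tag{4}
$$
If $F$ is a polynomial of degree at most $q$ in a Gaussian vector, hypercontractivity gives $\|F\|_p\le p^{q/2}\|F\|_2$ (Janson 1997, Chapter 5). By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.

## 3 Equal-weight rules from samples and a denoiser

Put $r_\ell=2^{-\ell}$ and $t_\ell=(4^\ell-1)/3$, so that $t_{\ell+1}-t_\ell=r_\ell^{-2}$. The method has a depth $L\ge0$ and a logarithmic parameter $H$, and it uses times up to $T=t_{L+1}$. We call $(L,H)$ *admissible* if
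$$
2^L\le N,\qquad H\ge\log\big(N\mathcal N(r_L)\big),\qquad \max\{2^{L+1},\mathcal N(r_{L+1})\}>N .
$$
The largest $L\le\log_2N$ with $\mathcal N(r_L)\le N$ is always admissible with $H=2\log N$. The choice $L=\lfloor\log_2N\rfloor$, $H=\log^2N$ uses no knowledge of $K$ and is admissible for all large $N$.

The remaining parameters are
$$
\lambda=C_1\sqrt H\ge4,\qquad \beta=H^{C_2},\qquad p=8H,\qquad \gamma=\frac{c_*}{p\beta^2}.
$$
Here $C_1$ and then $C_2$ are chosen large in terms of $s$, and $c_*$ is a small absolute constant. We draw two independent pilot samples of size $N$ from $\pi$.

### 3.1 Multiscale feature map

The first pilot defines a tree of nets, as in chaining arguments (Dudley 1969). Let $\rho(y)$ be the distance from $y$ to this pilot. Put $\mathcal A_0=\{0\}$. For $1\le i\le L$, let $\mathcal A_i$ be a maximal subset of the pilot with pairwise distances greater than $2r_i$. A *node* is a pair $(i,a)$ with $a\in\mathcal A_i$, and its parent is given by the nearest point of $\mathcal A_{i-1}$. Ties are broken by a fixed order. The feature space $\mathcal H$ contains one copy of $\bigoplus_{q<s}(\mathbb R^d)^{\otimes q}$ for each node.

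Given $\ell\le L$ and $c\in\mathbb B$, let $j$ be the largest integer in $[0,\ell]$ with $\rho(c)\le2r_j$. Let $a_j$ be the point of $\mathcal A_j$ nearest to $c$, and let $a_{j-1},\dots,a_0$ be its ancestors. Define $\Psi_{\ell,c}(y)\in\mathcal H$ to have the components
$$
\big((y-a_i)/r_i\big)^{\otimes q},\qquad q<s,
$$
at the nodes $(i,a_i)$ with $i\le j$, and to vanish at all other nodes. This is a polynomial in $y$. The feature map is
$$
\Psi(y)=\Psi_{L,y}(y).
$$

### 3.2 Denoiser probe

A *probe* is a random estimate $V$ of $\pi(\Psi)$ together with a matrix $M$ that controls its fluctuations.

**Queries.** Draw a fresh pair $(Y,W)$ and independent times $\tau_\ell$ uniform on $[t_\ell,t_{\ell+1})$, for $0\le\ell\le L$. Put
$$
c_0=0,\qquad c_{\ell+1}=D(\tau_\ell,X_{\tau_\ell}),\qquad B_\ell=\{y\in\mathbb B:|y-c_\ell|\le\lambda r_\ell\}.
$$
These are the only denoiser calls. Let $\Omega$ be the event that $Y\in B_\ell$ for all $\ell\le L+1$.

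**Empirical posteriors.** Let $y_1,\dots,y_N$ be the second pilot. For $\ell\le L$, define the probability measure
$$
\nu^\ell_{t,x}\propto\sum_{j:\,y_j\in B_\ell}e^{\langle x,y_j\rangle-t|y_j|^2/2}\,\delta_{y_j},
$$
with $\nu^\ell_{t,x}=\delta_{c_\ell}$ if the sum is empty. Write $\nu^\ell_t=\nu^\ell_{t,X_t}$, and let $\hat m^\ell_t$ be its mean. Set $\nu_t^{L+1}=\delta_Y$. The normalized difference of the two denoisers is
$$
\eta_\ell=(c_{\ell+1}-\hat m^\ell_{\tau_\ell})/r_\ell .
$$

**Potentials.** Put $\Psi_\ell=\Psi_{\ell,c_\ell}$ and $\Psi_{-1}=0$, and let
$$
G_\ell=\Psi-\Psi_\ell,\qquad Q_\ell=\Psi_\ell-\Psi_{\ell-1}.
$$
Since $Q_\ell$ is a polynomial, the backward heat operator acts on it as a finite sum. With $u=t-t_\ell$, define
$$
\tilde Q_\ell(t,x,y)=\big(e^{-ur_\ell^4\Delta/2}Q_\ell\big)\big(y+r_\ell^2(x-X_{t_\ell}-uy)\big),
$$
$$
U_\ell(t,x)=\nu^\ell_{t,x}(G_\ell),\qquad \tilde U_\ell(t,x)=\nu^\ell_{t,x}\big(\tilde Q_\ell(t,x,\cdot)\big).
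$$
Gradients of these potentials are taken in $x$ and, unless stated otherwise, evaluated at $(\tau_\ell,X_{\tau_\ell})$.

**Output.** Let
$$
v_\ell=\big(\nu^{\ell+1}_{t_{\ell+1}}-\nu^\ell_{t_{\ell+1}}\big)(G_\ell)+r_\ell^{-1}\nabla U_\ell\,\eta_\ell,\qquad \tilde v_\ell=r_\ell^{-1}\nabla\tilde U_\ell\,\eta_\ell .
$$
The estimate is the pilot average $\nu_0^0(\Psi)$ plus a correction,
$$
V=\nu_0^0(\Psi)+\mathbf 1_\Omega\sum_{\ell=0}^L(v_\ell+\tilde v_\ell). \tag{5}
$$
Finally, $M=\beta(M_0+I/N)$, where $M_0$ is the symmetric matrix with
$$
\langle w,M_0w\rangle=\mathbf 1_\Omega\sum_{\ell=0}^L\Big(\langle w,v_\ell\rangle^2+|\eta_\ell|^2\,\|\langle w,Q_\ell\rangle\|_{c_\ell,r_\ell}^2\Big). \tag{6}
$$
For $s=1$, each $Q_\ell$ is constant and $\tilde v_\ell=0$.

### 3.3 The estimator

Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Algorithm 1 (denoiser-guided thinning).** Draw the two pilots and set $S_0=0$. For $n=1,\dots,N$:

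1. Draw independent candidates $Y^+,Y^-\sim\pi$ and an independent probe $(V_n,M_n)$.
2. Set $Y_n=Y^+$ with probability $\frac12-\frac12\operatorname{clip}\big(\gamma\langle S_{n-1},\Psi(Y^+)-\Psi(Y^-)\rangle\big)$, and $Y_n=Y^-$ otherwise.
3. Set $S_n=S_{n-1}+\Psi(Y_n)-V_n-\gamma M_nS_{n-1}$.

Return the rule $\widehat\mu_N(f)=\frac1N\sum_{n=1}^Nf(Y_n)$.

The linear feedback in step 2 follows Alweiss, Liu, and Sawhney (2021) and Ezeunala, Jha, and Jiang (2026). Step 3 differs from their updates, because the feature means are unknown and have to be replaced by noisy probes. For fixed $s$, the arithmetic cost is polynomial in $N$ and $d$.

## 4 Convergence analysis for thinning with general probes

In this section, $\Psi$ is any fixed measurable map into a finite-dimensional Euclidean space, and the pairs $(V_n,M_n)$ are independent copies of any pair $(V,M)$. Write $\bar M=\mathbb EM$.

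### 4.1 Assumptions

**Assumption 4.1.** There are $\beta>0$, $p\ge8\log N$ and $b\le1/N$ such that:

- (A1) $|\Psi|\le\beta$, $\;0\preceq M\preceq\beta^2I$, and $\|\langle w,V-\mathbb EV\rangle\|_p\le\beta|w|$ for all $w$;
- (A2) $\operatorname{Cov}(V)\preceq\bar M$;
- (A3) $|\mathbb EV-\pi(\Psi)|\le\beta b$.

Condition (A1) bounds $V$ only one direction at a time. This matters because the norm of the diffusion probe can grow with $d$. By (A2), the damping in step 3 keeps the probe noise from accumulating in $S_n$.

### 4.2 Stability of the feedback

Dividing $\Psi,V,S_n$ by $\beta$ and $M$ by $\beta^2$ reduces the analysis to $\beta=1$ and $\gamma=c_*/p$. Put $\Gamma=\operatorname{Cov}_\pi(\Psi)$ and $J=\Gamma+\bar M$. Then $0\preceq\gamma J\preceq I$.

Since $\operatorname{clip}$ is odd, the density of $Y_n$ with respect to $\pi$, given the past, is
$$
1-\int\operatorname{clip}\big(\gamma\langle S_{n-1},\Psi(y)-\Psi(y')\rangle\big)\,\pi(\mathrm dy')=1-\gamma\langle S_{n-1},\Psi(y)-\pi(\Psi)\rangle+g_n(y). \tag{7}
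$$
This defines $g_n$. The density is at most 2. Since $|x-\operatorname{clip}x|\le|x|^p$,
$$
\pi(|g_n|)\le\iint\big|\gamma\langle S_{n-1},\Psi(y)-\Psi(y')\rangle\big|^p\,\pi(\mathrm dy)\,\pi(\mathrm dy'). \tag{8}
$$
By (7), $S_n=(I-\gamma J)S_{n-1}+\xi_n+b_n$, where $b_n=\pi(\Psi)-\mathbb EV+\pi(g_n\Psi)$ and
$$
\xi_n=\big[\Psi(Y_n)-\mathbb E_{n-1}\Psi(Y_n)\big]-[V_n-\mathbb EV]-\gamma(M_n-\bar M)S_{n-1}
$$
is a martingale difference.

Let $\iota_n$ be the indicator that $\pi(|g_j|)\le N^{-3}$ for all $j\le n$. It is known before step $n$. Define
$$
S'_n=\sum_{i\le n}(I-\gamma J)^{n-i}\,\iota_i(\xi_i+b_i),\qquad \kappa=\max_{n\le N}\,\sup_{|w|=1}\|\langle w,S'_n\rangle\|_p<\infty .
$$
Then $S'_n=S_n$ when $\iota_n=1$, and $\iota_n|b_n|\le b+N^{-3}\le2/N$.

**Proposition 4.2.** If $c_*$ is small enough, then $\gamma\kappa\le1/(2e)$ and $\mathbb P(\iota_N=0)\le N^{-4}$.

*Proof.* Fix a vector $v$. The density bound and (A2) give
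$$
\mathbb E_{n-1}\langle v,\xi_n\rangle^2\le6\langle v,\Gamma v\rangle+3\langle v,\bar Mv\rangle+3\gamma^2\,\mathbb E_{n-1}\langle M_nv,S_{n-1}\rangle^2 .
$$
The matrix $M_n$ is independent of the past, and $\mathbb E|Mv|^2\le\langle v,\bar Mv\rangle$. Minkowski's inequality and (A1) therefore yield
$$
\big\|\iota_n\mathbb E_{n-1}\langle v,\xi_n\rangle^2\big\|_{p/2}\le6(1+\gamma\kappa)^2\langle v,Jv\rangle,\qquad \|\iota_n\langle v,\xi_n\rangle\|_p\le3(1+\gamma\kappa)|v|. \tag{9}
$$
For a unit vector $w$, the vectors $w_i=(I-\gamma J)^{n-i}w$ satisfy $|w_i|\le1$ and $\sum_i\langle w_i,Jw_i\rangle\le1/\gamma$. Apply (4) to $\sum_i\iota_i\langle w_i,\xi_i\rangle$, bounding the maximum at the cost of a factor $N^{1/p}\le2$. This gives
$$
\gamma\kappa\le C\big(\sqrt{p\gamma}+p\gamma\big)(1+\gamma\kappa)+2\gamma .
$$
Since $p\gamma=c_*$, the first claim follows.

Now (8) gives $\mathbb E[\iota_{n-1}\pi(|g_n|)]\le(2\gamma\kappa)^p\le N^{-8}$. Markov's inequality and a sum over $n$ prove the second claim. ∎

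### 4.3 General convergence theorem

**Theorem 4.3.** Suppose that Assumption 4.1 holds and $\gamma=c_*/(p\beta^2)$. For a bounded measurable $f$ and a vector $\theta$, put
$$
\sigma^2=\operatorname{Var}_\pi\big(f-\langle\theta,\Psi\rangle\big)+\langle\theta,\bar M\theta\rangle .
$$
Then, with an absolute constant $C$,
$$
\|\widehat\mu_N(f)-\pi(f)\|_2\le C\Big(\frac\sigma{\sqrt N}+\frac{p\beta|\theta|}N+\frac{\sup|f|}{N^2}\Big).
$$
Moreover, the law of each $Y_n$ is within $C(Nb+N^{-2})$ of $\pi$ in total variation.

*Proof.* Take $\beta=1$. Put $R=f-\langle\theta,\Psi\rangle$ and $z=\bar M\theta-\operatorname{Cov}_\pi(R,\Psi)$. Summing step 3 and using (7), we obtain
$$
\begin{aligned}
\sum_n\big(f(Y_n)-\pi(f)\big)={}&\langle\theta,S_N\rangle+\sum_nd_n+\gamma\sum_n\langle z,S_{n-1}\rangle\\
&+N\langle\theta,\mathbb EV-\pi(\Psi)\rangle+\sum_n\pi(g_nR),
\end{aligned}\tag{10}
$$
with the martingale differences
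$$
d_n=\big[R(Y_n)-\mathbb E_{n-1}R(Y_n)\big]+\langle\theta,V_n-\mathbb EV\rangle+\gamma\langle(M_n-\bar M)\theta,S_{n-1}\rangle .
$$
The event $\iota_N=0$ contributes at most $2\sup|f|/N$ to the $L^2$ norm of the left side. On its complement we may replace $S$ by $S'$ and $d_n$ by $\iota_nd_n$.

After this replacement, the first term of (10) has norm at most $\kappa|\theta|\le Cp|\theta|$. As in (9), $\|\iota_nd_n\|_2\le C\sigma$, so the second has norm at most $C\sigma\sqrt N$. The last two terms together are at most $2|\theta|+\sup|f|/N^2$.

For the third term, Cauchy–Schwarz gives $|\langle z,v\rangle|\le\sigma\langle v,Jv\rangle^{1/2}$ for all $v$. Hence $z=J^{1/2}z'$ with $|z'|\le\sigma$. Exchanging sums,
$$
\gamma\sum_n\langle z,S'_{n-1}\rangle=\sum_{i<N}\iota_i\langle z_i,\xi_i+b_i\rangle,\qquad z_i=\gamma\sum_{0\le j<N-i}(I-\gamma J)^jz .
$$
For an eigenvalue $a$ of $J$ we have $\gamma\sum_{j<N}(1-\gamma a)^j\le\min\{N,1/a\}$. Therefore $\langle z_i,Jz_i\rangle\le\sigma^2$ and $|z_i|\le\sigma\sqrt N$. By (9) and $\iota_i|b_i|\le2/N$, the third term has norm at most $C\sigma\sqrt N$. This proves the error bound.

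For the marginals, integrate (7) over a measurable set $E$. Proposition 4.2 and Cauchy–Schwarz on the event $\iota_n=0$ give
$$
\mathbb P(Y_n\in E)-\pi(E)=-\gamma\big\langle\mathbb ES'_{n-1},\operatorname{Cov}_\pi(\mathbf 1_E,\Psi)\big\rangle+O(N^{-2}).
$$
Finally, $|\mathbb ES'_{n-1}|\le N(b+N^{-3})$. ∎

## 5 Verification of the assumptions for the diffusion probe

Let $(L,H)$ be admissible and let $\delta\le1/N$. We write $x\lesssim y$ for $x\le H^Cy$. Since $H\ge2$ and $L+1\le2H$, this absorbs constants and fixed powers of $\lambda$, $p$ and $L+1$. Put
$$
\mathcal E^2=N\,\mathcal R_s(K,N)^2,\qquad \alpha_\ell=\min\{1,\mathcal N(r_\ell)/N\}.
$$
The definition of $\mathcal R_s$ and admissibility give
$$
r_\ell^{2s}\alpha_\ell\le\mathcal E^2,\qquad 1/N\le\mathcal E^2,\qquad r_L^{2s}\le4^s\mathcal E^2. \tag{11}
$$

### 5.1 Auxiliary bounds for the feature map

**Lemma 5.1.** Let $c,y\in\mathbb B$, $\ell\le L$ and $r\le r_\ell$.

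(a) For all $w\in\mathcal H$, $\;\|\langle w,\Psi_{\ell,c}\rangle\|_{y,r}\lesssim(1+|y-c|/r_\ell)^{s-1}|w|$. In particular, $|\Psi|\lesssim1$.

(b) For each $f\in\mathcal F_s$ there is $\theta\in\mathcal H$, depending only on $f$ and the first pilot, such that $|\theta|^2\lesssim N\mathcal E^2$ and
$$
\|f-\langle\theta,\Psi_{\ell,c}\rangle\|_{y,r}\le C\big(|y-c|+r_\ell+\rho(c)\big)^s .
$$

(c) Averaging over $Y$ and the first pilot, $\mathbb E\rho(Y)^{2s}\lesssim\mathcal E^2$.

*Proof.* Every pilot point is within $2r_i$ of $\mathcal A_i$. Thus the chain defining $\Psi_{\ell,c}$ satisfies $|c-a_j|\le4r_j$ and $|a_i-a_{i-1}|\le4r_i$. By downward induction, $|c-a_i|\le4r_i$ for all $i\le j$. Hence $|y-a_i|/r_i\le4+|y-c|/r_\ell$. Differentiating the tensor powers at these at most $L+1$ nodes proves (a).

For (b), place at the root the coefficients of $P_0f$. At a node $(i,a)$ with parent $a'$, place the tensors $r_i^q\nabla^q(f-P_{a'}f)(a)/q!$. These are the coefficients of $P_af-P_{a'}f$ in powers of $(y-a)/r_i$, and by (1) their norms are at most $(4r_i)^s$. Since $|\mathcal A_i|\le N\alpha_i$, (11) bounds $|\theta|$. The sum along a chain telescopes to $\langle\theta,\Psi_{\ell,c}\rangle=P_{a_j}f$. Maximality of $j$ gives $r_j\le\max\{r_\ell,\rho(c)\}$, and (1) completes (b).

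For (c), partition $K$ into $\mathcal N(r_\ell)$ cells of diameter at most $2r_\ell$. A cell of mass $x$ contains $Y$ and no pilot point with probability $x(1-x)^N\le1/N$. Hence $\mathbb P(\rho(Y)>2r_\ell)\le\alpha_\ell$. Since $\rho\le2$,
$$
\mathbb E\rho(Y)^{2s}\le(2r_L)^{2s}+\sum_{\ell=1}^L(4r_\ell)^{2s}\alpha_\ell\lesssim\mathcal E^2 . \qquad∎
$$

### 5.2 Auxiliary bounds for the Gaussian posterior

Put $\chi_t=\pi(\omega_t^2)$ and $\varepsilon_t=\min\{1,\chi_t/N\}$. The mean of $\chi_t$ governs smoothed empirical measures (Goldfeld et al. 2020). Concentration bounds like part (b) below appear in work on diffusion samplers for low-dimensional data (Li and Yan 2024; Azangulov, Deligiannidis, and Rousseau 2024).

**Lemma 5.2.**

(a) For $t\le t_{\ell+1}$, we have $\mathbb E\chi_t\le e^6\mathcal N(r_\ell)$ and hence $\mathbb E\varepsilon_t\le e^6\alpha_\ell$.

(b) For $t\le T$ and $u>0$, we have $\mathbb P(|Y-m_t|>u)\le Ce^{H/2-tu^2/32}$.

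*Proof.* We may take $t>0$. Let $\varphi_y$ be the Gaussian density with mean $ty$ and covariance $tI$, and let $\varphi=\int\varphi_y\,\pi(\mathrm dy)$. Then $\omega_t(y)=\varphi_y(X_t)/\varphi(X_t)$. Use the cells $K_i$ from the preceding proof. For $y$ in a cell $K_i$ of positive mass, Jensen's inequality gives
$$
\int\frac{\varphi_y^2}{\varphi}\le\frac1{\pi(K_i)}\int\Big(\int\frac{\varphi_y^2}{\varphi_{y'}}\Big)\pi(\mathrm dy'\mid K_i)=\frac1{\pi(K_i)}\int e^{t|y-y'|^2}\pi(\mathrm dy'\mid K_i)\le\frac{e^6}{\pi(K_i)} .
$$
Integrating in $y$ proves (a).

For (b), let $Y'$ be a conditionally independent copy of $Y$ given $X_t$. Put $\bar\chi=\mathbb E\chi_t=\mathbb E\omega_t(Y)\ge1$. The triple $(X_t,Y,Y')$ has density $\varphi_y\varphi_{y'}/\varphi$. Where $\omega_t(y)$ and $\omega_t(y')$ are both at most $a$, this density is at most $a\sqrt{\varphi_y\varphi_{y'}}$. Since $\int\sqrt{\varphi_y\varphi_{y'}}=e^{-t|y-y'|^2/8}$, Markov's inequality gives
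$$
\mathbb P(|Y-Y'|>u)\le\inf_{a>0}\big(2\bar\chi/a+ae^{-tu^2/8}\big)\le3\sqrt{\bar\chi}\,e^{-tu^2/16}.
$$
Integrating this tail and using Jensen's inequality,
$$
\mathbb Ee^{t|Y-m_t|^2/32}\le\mathbb Ee^{t|Y-Y'|^2/32}\le4\sqrt{\bar\chi}.
$$
Part (a) gives $\bar\chi\le e^{6+H}$, and (b) follows. ∎

The next lemma is a local form of the standard bound for self-normalized importance sampling (Agapiou et al. 2017). Let $\mathbb E'$ denote expectation over the second pilot alone.

**Lemma 5.3.** Let $\ell\le L$, and let $g$ be a vector-valued function that does not depend on the second pilot. Then
$$
\big(\mathbb E'|\nu_t^\ell(g)-\pi_t(g)|^2\big)^{1/2}\le2\sqrt{\varepsilon_t}\,\sup_{B_\ell}|g|+2\pi_t(B_\ell^c)\sup_{\mathbb B}|g| .
$$

*Proof.* Write $B=B_\ell$, $\nu=\nu^\ell_t$ and $\hat\pi(h)=\frac1N\sum_j\omega_t(y_j)h(y_j)$. Then $\hat\pi(\mathbf 1_B)\nu(g)=\hat\pi(g\mathbf 1_B)$, even when $B$ contains no pilot point. Hence
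$$
\pi_t(B)\nu(g)-\pi_t(g\mathbf 1_B)=(\hat\pi-\pi_t)(g\mathbf 1_B)-\nu(g)\,(\hat\pi-\pi_t)(\mathbf 1_B).
$$
The left side has norm at most $2\sup_B|g|$. The right side has $L^2$ norm at most $2\sqrt{\chi_t/N}\sup_B|g|$. The left side differs from $\nu(g)-\pi_t(g)$ by at most $2\pi_t(B^c)\sup_{\mathbb B}|g|$. ∎

### 5.3 Size and mean of the probe

In this subsection both pilots are fixed, and all bounds are uniform in them.

**Lemma 5.4 (gradients).** For each $w\in\mathcal H$ there is a random variable $\zeta\ge1$ with $\|\zeta\|_p\lesssim1$ such that, on $\Omega$ and for all $\ell\le L$,
$$
r_\ell^{-1}|\nabla\langle w,U_\ell\rangle|\le2\lambda\sup_{B_\ell}|\langle w,G_\ell\rangle|,\qquad r_\ell^{-1}|\nabla\langle w,\tilde U_\ell\rangle|\lesssim\zeta\,\|\langle w,Q_\ell\rangle\|_{c_\ell,r_\ell}.
$$
Off $\Omega$, the first bound still holds, and the second holds with an extra factor $N^s$.

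The proof is in Appendix A.

**Proposition 5.5 (size).** For every denoiser with values in $\mathbb B$ and every $w$,
$$
\langle w,M_0w\rangle\lesssim|w|^2,\qquad \|\langle w,V\rangle\|_p\lesssim|w|,\qquad \operatorname{Var}\langle w,V\rangle\lesssim\mathbb E\langle w,M_0w\rangle+|w|^2/N .
$$

*Proof.* On $\Omega$ all the balls contain $Y$. Thus $B_\ell\cup B_{\ell+1}$, and $c_{\ell-1}$ when $\ell\ge1$, lie within $3\lambda r_\ell$ of $c_\ell$. Also $|\eta_\ell|\le3\lambda$. Lemma 5.1(a) gives
$$
\sup_{B_\ell\cup B_{\ell+1}}|G_\ell|\lesssim1,\qquad \|\langle w,Q_\ell\rangle\|_{c_\ell,r_\ell}\lesssim|w|. \tag{12}
$$
With Lemma 5.4, this proves the first claim. By (5), (6) and the same lemma,
$$
|\langle w,V-\nu_0^0(\Psi)\rangle|\lesssim\zeta\,\langle w,M_0w\rangle^{1/2},
$$
which proves the second. For the third, square this inequality and split according to whether $\zeta\le e\|\zeta\|_p$. The large values contribute little, because
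$$
\mathbb E\big[\zeta^2\,\mathbf 1\{\zeta>e\|\zeta\|_p\}\big]\le e^{2-p}\|\zeta\|_p^2\lesssim1/N. \qquad∎
$$

**A reduction.** Call $D$ *tame* if $|D(t,x)-m(t,x)|\le r_\ell$ for all $\ell$, all $t\in[t_\ell,t_{\ell+1})$ and all $x$. Any $D$ becomes tame if we replace it by $m$ wherever this fails, and the replacement does not increase $\delta$. By (3),
$$
\sum_{\ell=0}^Lr_\ell^{-2}\,\mathbb E|c_{\ell+1}-m_{\tau_\ell}|^2=\delta^2. \tag{13}
$$
So the replacement changes the probe with probability at most $\delta^2$. By Proposition 5.5, it changes $\mathbb EV$ by $\lesssim\delta$, and it changes $\mathbb EM_0$ by $\lesssim\delta^2$ in operator norm. Both changes are negligible in the next two propositions, so in their proofs we assume that $D$ is tame.

We have $B_0=B_1=\mathbb B$. For $\ell\ge2$ and tame $D$, the event $Y\notin B_\ell$ implies $|Y-m_{\tau_{\ell-1}}|>(\lambda-2)r_\ell$. Since $\tau_{\ell-1}\ge r_\ell^{-2}/16$, Lemma 5.2(b) gives, for large $C_1$,
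$$
\mathbb P(\Omega^c)\le CHe^{H/2-(\lambda-2)^2/512}\le N^{-4s-6}. \tag{14}
$$

**Proposition 5.6 (mean).** $|\mathbb EV-\pi(\Psi)|\lesssim\delta+N^{-3}$.

*Proof.* Define $v_\ell^\circ$ and $\tilde v_\ell^\circ$ by replacing $\eta_\ell$ with $(m_{\tau_\ell}-\hat m^\ell_{\tau_\ell})/r_\ell$, keeping all centers and balls unchanged. Put $V^\circ=\nu_0^0(\Psi)+\sum_\ell(v_\ell^\circ+\tilde v_\ell^\circ)$. We first show that $V^\circ$ is exactly unbiased.

*Step 1: the backward equation.* For fixed $y$, direct differentiation shows that $G_\ell(y)+\tilde Q_\ell(t,x,y)$ is annihilated by $\partial_t+\langle y,\nabla_x\rangle+\frac12\Delta_x$. Its product with $e^{\langle x,y\rangle-t|y|^2/2}$ is therefore annihilated by $\partial_t+\frac12\Delta_x$, as is the exponential itself. Thus $F=U_\ell+\tilde U_\ell$ is a ratio of two solutions of the backward heat equation. The logarithmic gradient of the denominator is the mean $\hat m^\ell$ of $\nu^\ell_{t,x}$, so
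$$
\partial_tF+\nabla F\,\hat m^\ell+\tfrac12\Delta F=0 .
$$

*Step 2: Itô's formula.* The function $F$ is determined by $(X_u)_{u\le t_\ell}$ and $\tau_0,\dots,\tau_{\ell-1}$, and its gradient has polynomial growth. Since $\mathrm dX_t=Y\,\mathrm dt+\mathrm dW_t$,
$$
\mathbb EF(t_{\ell+1},X_{t_{\ell+1}})-\mathbb EF(t_\ell,X_{t_\ell})=\int_{t_\ell}^{t_{\ell+1}}\mathbb E\big[\nabla F(t,X_t)(Y-\hat m_t^\ell)\big]\,\mathrm dt .
$$
Conditioning on $(X_u)_{u\le t}$ and the random times replaces $Y$ by $m_t$. The integrand does not involve $\tau_\ell$, so the right side equals
$$
r_\ell^{-2}\,\mathbb E\big[\nabla F(\tau_\ell,X_{\tau_\ell})(m_{\tau_\ell}-\hat m^\ell_{\tau_\ell})\big].
$$

*Step 3: the endpoints.* At the start of the block,
$$
F(t_\ell,X_{t_\ell})=\nu^\ell_{t_\ell}(G_\ell+Q_\ell)=\nu^\ell_{t_\ell}(G_{\ell-1}).
$$
At the end, $\tilde Q_\ell$ no longer depends on $y$. It equals $(e^{-r_\ell^2\Delta/2}Q_\ell)(Y+r_\ell Z)$, where $Z=r_\ell(W_{t_{\ell+1}}-W_{t_\ell})$ is a standard Gaussian vector independent of $(Y,Q_\ell)$. Its average over $Z$ is $Q_\ell(Y)$. Combining this with Step 2,
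$$
\mathbb E(v_\ell^\circ+\tilde v_\ell^\circ)=\mathbb E\big[\nu^{\ell+1}_{t_{\ell+1}}(G_\ell)-\nu^\ell_{t_\ell}(G_{\ell-1})+Q_\ell(Y)\big].
$$
The sum over $\ell$ telescopes to $\mathbb E[G_L(Y)+\Psi_L(Y)]-\nu_0^0(\Psi)$. Hence $\mathbb EV^\circ=\pi(\Psi)$.

*Step 4: comparison.* We have
$$
V-V^\circ=\mathbf 1_\Omega\sum_\ell r_\ell^{-2}\,\nabla(U_\ell+\tilde U_\ell)(c_{\ell+1}-m_{\tau_\ell})-\mathbf 1_{\Omega^c}\big(V^\circ-\nu_0^0(\Psi)\big).
$$
Pair this with a unit vector $w$. By Lemma 5.4, (12), (13) and Cauchy–Schwarz, the first term has mean $\lesssim\delta$ in absolute value. All distances in $\mathbb B$ are at most $2Nr_\ell$, so Lemmas 5.1(a) and 5.4 give the crude bound $\|\langle w,V^\circ\rangle\|_2\lesssim N^{2s}$. By (14), the second term contributes $\lesssim N^{-3}$. ∎

### 5.4 Variance of the probe in smooth directions

**Proposition 5.7.** Let $f\in\mathcal F_s$ and let $\theta$ be as in Lemma 5.1(b). Averaging over the probe and both pilots,
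$$
\mathbb E\langle\theta,M_0\theta\rangle\lesssim\mathcal E^2 .
$$

*Proof.* Put $h_\ell=r_\ell+\rho(Y)\le3$ and $g_\ell=\langle\theta,G_\ell\rangle$. Lemma 5.1(b) gives $|g_\ell|\le C$ on $\mathbb B$. Since $\rho$ is 1-Lipschitz, the same lemma gives, on $\Omega$,
$$
\sup_{B_\ell\cup B_{\ell+1}}|g_\ell|\lesssim h_\ell^s,\qquad \|\langle\theta,Q_\ell\rangle\|_{c_\ell,r_\ell}\lesssim h_\ell^s .
$$
In both bounds we add and subtract $f$. For $Q_0$ we also use $\|f\|_{0,1}\le C$ and $h_0\ge1$. By (6) and Lemma 5.4,
$$
\langle\theta,M_0\theta\rangle\lesssim\mathbf 1_\Omega\sum_\ell\Big(\big|(\nu^{\ell+1}_{t_{\ell+1}}-\nu^\ell_{t_{\ell+1}})(g_\ell)\big|^2+h_\ell^{2s}|\eta_\ell|^2\Big).
$$

None of $\Omega,h_\ell,g_\ell,B_\ell$ depends on the second pilot, so Lemma 5.3 applies. For $\ell<L$, compare both measures in the first summand with $\pi_{t_{\ell+1}}$. For $\ell=L$, that summand is $\lesssim h_L^{2s}$ directly. To bound $\eta_\ell$, apply the lemma to $g(y)=(y-c_\ell)/r_\ell$, which has norm at most $\lambda$ on $B_\ell$ and at most $2N$ on $\mathbb B$. We obtain
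$$
\mathbb E'\langle\theta,M_0\theta\rangle\lesssim h_L^{2s}+\sum_\ell\Big(h_\ell^{2s}(\varepsilon_{\tau_\ell}+\varepsilon_{t_{\ell+1}})+r_\ell^{-2}|c_{\ell+1}-m_{\tau_\ell}|^2+N^2o_\ell\Big),
$$
where $o_\ell=\pi_{\tau_\ell}(B_\ell^c)+\pi_{t_{\ell+1}}(B_\ell^c)+\pi_{t_{\ell+1}}(B_{\ell+1}^c)$.

Each ball in $o_\ell$ is known by the time at which its posterior mass is taken, so $\mathbb Eo_\ell\le3\mathbb P(\Omega^c)$. Since $\varepsilon_t\le1$, we have $h_\ell^{2s}\varepsilon_t\le C(r_\ell^{2s}\varepsilon_t+\rho(Y)^{2s})$. Lemma 5.2(a) and (13) now give
$$
\mathbb E\langle\theta,M_0\theta\rangle\lesssim r_L^{2s}+\sum_\ell r_\ell^{2s}\alpha_\ell+\mathbb E\rho(Y)^{2s}+\delta^2+N^2\,\mathbb P(\Omega^c).
$$
Every term is $\lesssim\mathcal E^2$, by (11), (14), Lemma 5.1(c) and $\delta\le1/N$. ∎

### 5.5 The main theorem

**Theorem 5.8 (dimension-free RMSE).** Let $\pi$ be any probability measure on a compact set $K\subset\mathbb B$. Let $(L,H)$ be admissible, and suppose that $\delta\le1/N$. Algorithm 1 uses $5N$ independent samples from $\pi$ and at most $N(1+\log_2N)$ denoiser calls. With $C$ depending only on $s$:

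(i) for every $f\in\mathcal F_s$,
$$
\|\widehat\mu_N(f)-\pi(f)\|_2\le H^C\,\mathcal R_s(K,N);
$$

(ii) for every bounded measurable $f$, the RMSE is at most $C\big(\sqrt{\operatorname{Var}_\pi(f)/N}+\sup|f|/N^2\big)$;

(iii) the law of each $Y_n$ is within $C(N\delta+N^{-2})$ of $\pi$ in total variation.

*Proof.* Condition on the pilots. By Lemma 5.1(a) and Propositions 5.5 and 5.6, Assumption 4.1 holds with $b=(\delta+N^{-3})/2$ once $C_2$ is large. Theorem 4.3 gives (iii), and with $\theta=0$ it gives (ii).

For (i), take $\theta$ from Lemma 5.1(b). Then $|f-\langle\theta,\Psi\rangle|\le C(r_L+\rho)^s$. Lemma 5.1(c), (11) and Proposition 5.7 give $\mathbb E\sigma^2\lesssim\mathcal E^2$. Also $|\theta|^2\lesssim N\mathcal E^2$ and $\sup|f|\le e$. Square the bound of Theorem 4.3 and average over the pilots. The mean square error is $\lesssim\mathcal E^2/N=\mathcal R_s(K,N)^2$. ∎

Suppose that $\mathcal N(r)\le(A/r)^k$, and take the admissible pair with $H=2\log N$. By (2), the RMSE is at most
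$$
A^s(\log N)^{C}\,N^{-1/2-\min\{s/k,\,1/2\}} .
$$
This beats MC polynomially already for Lipschitz integrands. It reaches $N^{-1}$, up to logarithms, as soon as $s\ge k/2$.

The samples need not be exact.

**Corollary 5.9 (approximate samplers).** Suppose that $\mathcal N(r)\le(A/r)^k$ for $r\le1$ and that $\delta\le1/(2N)$. Take $L=\lfloor\log_2N\rfloor$ and $H=\log N+k\log(2AN)$. Run Algorithm 1 with samples from any law $\tilde\pi$ on $\mathbb B$ whose Wasserstein distance satisfies $W_1(\tilde\pi,\pi)\le N^{-14}$. Then, for every $f\in\mathcal F_s$,
$$
\|\widehat\mu_N(f)-\pi(f)\|_2\le A^sH^C\,N^{-1/2-\min\{s/k,\,1/2\}} .
$$

The proof is in Appendix B.

**Remark 5.10 (total cost).** With exact scores, the sampler of Chen et al. (2026) reaches bounded-Lipschitz error $\eta$ for a target in $\mathbb B$ using $O(d_\star\log^3(d/\eta))$ evaluations. Here $d_\star\le d$ is their covering-number notion of intrinsic dimension. After projection onto $\mathbb B$, this error bounds $W_1$. For fixed $A,k,s$, RMSE $\varepsilon$ therefore costs
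$$
\widetilde O\big(d_\star\,\varepsilon^{-\max\{1,\;2k/(k+2s)\}}\big)
$$
denoiser evaluations in total. MC with the same sampler costs $\widetilde O(d_\star\varepsilon^{-2})$.

## 6 Lower bounds

### 6.1 Optimality for every support

The condition $\operatorname{diam}K\ge1$ below only fixes the scale. Part (ii) uses the argument of Bakhvalov (1959).

**Theorem 6.1.** Let $K\subset\mathbb B$ be compact with $\operatorname{diam}K\ge1$.

(i) There is a target $\pi$ on $K$ such that every randomized equal-weight rule with $N$ points in $\mathbb B$ has RMSE at least $c\,\mathcal R_s(K,N)/\log^sN$ for some $f\in\mathcal F_s$.

(ii) If $\mathcal N(r)\ge2N$, there is a target $\pi$ on $K$ such that every randomized algorithm using $N$ values of $f$ has RMSE at least $c\,r^s/(\sqrt N\log^sN)$ for some $f\in\mathcal F_s$.

Both bounds hold for methods that know $\pi$ completely.

*Proof.* Let $a_1,\dots,a_n\in K$ have pairwise distances at least $r$, where $r\le1$ and $2\le n\le2N$. The derivative norms of radial bumps grow with $d$, so we use a different family. Put $u_{ij}=(a_i-a_j)/|a_i-a_j|$, $\Lambda=4\log(4N)$, and
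$$
\Sigma_j(y)=\sum_{i\ne j}\exp\Big(\Lambda\Big(\frac{\langle y-a_j,u_{ij}\rangle}r-\frac14\Big)\Big),\qquad \psi_j=\phi(\Sigma_j).
$$
Here $\phi$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Then $\psi_j(a_j)=1$.

On the support of $\psi_j$ we have $\langle y-a_j,u_{ij}\rangle\le r/4$ for all $i\neq j$. The supports are disjoint, since $\langle y-a_j,u_{ij}\rangle+\langle y-a_i,u_{ji}\rangle\ge r$. Also $|\nabla^q\Sigma_j|\le(\Lambda/r)^q\Sigma_j$. By the chain rule,
$$
f=c\,(r/\Lambda)^s\sum_j\big(\epsilon_j\psi_j+\epsilon'_j\psi_j^2\big)\in\mathcal F_s\qquad\text{whenever }|\epsilon_j|,|\epsilon'_j|\le1. \tag{15}
$$
A maximal $r$-separated subset of $K$ has at least $\mathcal N(r)$ points, which supplies the $a_j$ below.

For (i), choose $r$ attaining the supremum in $\mathcal R_s$ within a factor 2, and let $n=\max\{2,\min\{N,\mathcal N(r)\}\}$. Give mass $1/(2N)$ to each $a_j$ with $j<n$, and the rest to $a_n$. For any points $Y_1,\dots,Y_N$ and any $j<n$, the sums $x=\sum_i\psi_j(Y_i)$ and $x'=\sum_i\psi_j(Y_i)^2$ satisfy $x'\le x^2$. They cannot both lie within $1/10$ of the correct value $1/2$. Averaging over independent signs in (15) gives a mean square error of at least $c\,(r/\Lambda)^{2s}(n-1)/N^2$.

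For (ii), take $n=2N$, let $\pi$ be uniform on the $a_j$, and use independent signs $\epsilon_j$ with $\epsilon'_j=0$. Each evaluation reveals at most one sign, so at least $N$ signs stay unseen. The conditional variance of $\pi(f)$ is therefore at least $c\,(r/\Lambda)^{2s}/N$. ∎

The denoiser is also indispensable. Put masses $(1\pm\epsilon)/2$ on the points $\pm1$, in either order. By Girsanov's theorem, the denoiser $\tanh x$ has $\delta\le\sqrt2\,\epsilon$ for both targets. For $\epsilon\le c/\sqrt N$, no test based on $5N$ samples distinguishes them reliably. Every method using $5N$ samples therefore has worst-case error at least $c\min\{\delta,N^{-1/2}\}$ for $f(y)=y$. In particular, the rate $1/N$ requires $\delta=O(1/N)$.

### 6.2 Target-independent latent designs

The next result covers scrambled and blocked Sobol' points, antithetic pairs, and fixed couplings of the initial noise such as the Gaussian couplings of Jia, Shen, and Wang (2026). Let $\mathcal T_\pi$ be the exact probability flow map from the standard Gaussian to $\pi$.

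**Theorem 6.2.** Fix any joint law of standard Gaussian vectors $Z_1,\dots,Z_N$ in $\mathbb R^d$, and suppose that $d\ge CN$. There are a target $\pi$ on three points of $\mathbb B$ and a quadratic $f\in\bigcap_s\mathcal F_s$ such that $\frac1N\sum_if(\mathcal T_\pi Z_i)$ has RMSE at least $c/\sqrt N$. The constants are absolute.

*Proof.* For $\vartheta\ne0$, put $u=\vartheta/|\vartheta|$ and $P(\vartheta)=\mathbb P(|\langle\vartheta,Z_1\rangle|>1)$. Let $\pi$ give mass $P(\vartheta)/2$ to each of $\pm u$ and the rest to 0, and let $f(y)=\langle u,y\rangle^2/2$.

Each noised law is a product over $u$ and $u^\perp$, so the $u$-coordinate follows a one-dimensional flow. Such a flow is monotone and hence gives the monotone rearrangement. Therefore, almost everywhere,
$$
2f(\mathcal T_\pi z)=\mathbf 1\{|\langle\vartheta,z\rangle|>1\}.
$$

Now let $\vartheta$ be an independent centered Gaussian vector with covariance $I/d$, and condition on the $Z_i$. Šidák's inequality (Šidák 1967) states that two symmetric slabs are nonnegatively correlated under a centered Gaussian measure. Writing $p_i=\mathbb P_\vartheta(|\langle\vartheta,Z_i\rangle|>1)$, we get
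$$
\operatorname{Var}_\vartheta\Big(\frac1N\sum_i\mathbf 1\{|\langle\vartheta,Z_i\rangle|>1\}\Big)\ge\frac1{N^2}\sum_ip_i(1-p_i).
$$
The right side has mean at least $c/N$, because $|Z_i|/\sqrt d\in[\frac12,2]$ with probability bounded below.

The function $P$ is Lipschitz with an absolute constant, so the Gaussian Poincaré inequality gives $\operatorname{Var}P(\vartheta)\le C/d$. The mean square error, averaged over $\vartheta$, is thus at least $c/N-C/d$. Some $\vartheta$ attains this average. ∎

On these same targets, Theorem 5.8 gives RMSE $\widetilde O(1/N)$ in every dimension.

## 7 Conclusions

Samples and an accurate denoiser are enough to build equal-weight integration rules at the optimal rate, up to logarithms, for every compact support. The rate depends on the covering numbers of the support and the smoothness of the integrand. It requires no density and no regularity of the learned vector field, and it does not depend on the ambient dimension. Such a guarantee is possible only for points that adapt to the target.

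The results are theoretical. The logarithmic factors have not been optimized, and we make no claim about performance at small $N$. Two questions remain open. One is the best equal-weight rate when the denoiser error exceeds $1/N$. The other is whether weighted rules can go below $1/N$, uniformly in $d$, with a nearly linear number of denoiser calls.

## Appendix A: Proof of the gradient bounds

Fix $w$ and $\ell$, and write $r=r_\ell$, $\nu=\nu^\ell_{\tau_\ell}$ and $\hat m=\hat m^\ell_{\tau_\ell}$. For a scalar function $g(x,y)$, differentiating the weights gives
$$
\nabla_x\,\nu^\ell_{t,x}\big(g(x,\cdot)\big)=\int\big[g\,(y-\hat m)+\nabla_xg\big]\,\nu(\mathrm dy) \tag{16}
$$
at $(t,x)=(\tau_\ell,X_{\tau_\ell})$. On the support of $\nu$ we have $|y-\hat m|\le2\lambda r$. This proves the bound for $U_\ell$.

**Step 1: rescaling.** Put $u=\tau_\ell-t_\ell$ and $a=ur^2\in[0,1]$. Write $X_{\tau_\ell}-X_{t_\ell}=uY+\sqrt u\,Z$, where $Z$ is a standard Gaussian vector independent of $(Y,\tau_\ell,c_\ell,Q_\ell)$. Define
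$$
F(z)=\langle w,Q_\ell(c_\ell+rz)\rangle,\qquad \tilde F(z)=(e^{-a\Delta/2}F)(z+\sqrt a\,Z).
$$
Then $\|F\|_{0,1}=\|\langle w,Q_\ell\rangle\|_{c_\ell,r}$. At $(\tau_\ell,X_{\tau_\ell},y)$ we have
$$
\langle w,\tilde Q_\ell\rangle=\tilde F(z_y),\qquad \nabla_x\langle w,\tilde Q_\ell\rangle=r\nabla\tilde F(z_y),\qquad z_y=\frac{(1-a)y+aY-c_\ell}r .
$$
For $y\in B_\ell$, we have $|z_y|\le\lambda$ on $\Omega$, and $|z_y|\le2N$ always. Expand $\tilde F$ at 0 and apply (16). This gives $r^{-1}|\nabla\langle w,\tilde U_\ell\rangle|\lesssim\|\tilde F\|_{0,1}$ on $\Omega$, and the same bound with a factor $N^s$ off $\Omega$.

**Step 2: Hermite expansion.** In terms of the Hermite tensors $\mathrm{He}_j$,
$$
\tilde F(z)=\sum_{j<s}\frac{a^{j/2}}{j!}\big\langle\nabla^jF(z),\mathrm{He}_j(Z)\big\rangle .
$$
Terms of different orders are orthogonal, and $\mathbb E\langle\Theta,\mathrm{He}_j(Z)\rangle^2=j!\,|\Theta|^2$ for every symmetric tensor $\Theta$. Hence
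$$
\mathbb E_Z|\nabla^q\tilde F(0)|^2=\sum_j\frac{a^j}{j!}|\nabla^{q+j}F(0)|^2,\qquad\text{so}\qquad \mathbb E_Z\|\tilde F\|_{0,1}^2\le e\,\|F\|_{0,1}^2 .
$$
No factor of $d$ appears. Let $\zeta_\ell=\|\tilde F\|_{0,1}/\|F\|_{0,1}$, with $\zeta_\ell=0$ if $F=0$. Hypercontractivity in $Z$ gives $\|\zeta_\ell\|_p\le\sqrt e\,p^{(s-1)/2}$. Taking $\zeta=1+\sum_\ell\zeta_\ell$ proves Lemma 5.4. ∎

## Appendix B: Proof of the result for approximate samplers

Put $\eta=N^{-7}$. By Markov's inequality, there is a coupling of $Y\sim\pi$ and $\tilde Y\sim\tilde\pi$ with $\mathbb P(|Y-\tilde Y|>\eta)\le\eta$. Let $Y'=\tilde Y$ when $|Y-\tilde Y|\le\eta$, and $Y'=Y$ otherwise.

The law $\pi'$ of $Y'$ is supported on the closed $\eta$-neighborhood $K'$ of $K$ in $\mathbb B$. For $2\eta\le r\le1$, the covering number of $K'$ is at most $(2A/r)^k$. Smaller radii contribute at most $1/N$ to $\mathcal R_s(K',N)$. Thus $(L,H)$ is admissible for $K'$, and (2) holds for $K'$ with $2A$ in place of $A$.

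Let $X'_t=tY'+W_t$. Given $(Y,Y')$, the laws of $X_t$ and $X'_t$ are within $\sqrt t\,\eta/2$ in total variation. For every measurable $h:\mathbb R^d\to\mathbb B$, it follows that
$$
\big|\mathbb E|h(X'_t)-Y'|^2-\mathbb E|h(X_t)-Y|^2\big|\le(4+2\sqrt t)\,\eta .
$$
The integrand in (3) is this risk at $h=D(t,\cdot)$ minus its infimum over $h$. Since $T\le4N^2/3$, the loss of $D$ for the target $\pi'$ is at most $\delta^2+6N^3\eta\le N^{-2}$. So Theorem 5.8 applies to $\pi'$.

The runs with samples from $\tilde\pi$ and from $\pi'$ agree outside an event of probability $5N\eta$. Also $|\pi'(f)-\pi(f)|\le C\eta$. Together these add at most $CN^{-3}$ to the RMSE, which proves Corollary 5.9. ∎

## References

Agapiou, S.; Papaspiliopoulos, O.; Sanz-Alonso, D.; and Stuart, A. M. 2017. Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32.

Alweiss, R.; Liu, Y. P.; and Sawhney, M. 2021. Discrepancy minimization via a self-balancing walk. *STOC*.

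Azangulov, I.; Deligiannidis, G.; and Rousseau, J. 2024. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.

Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31 (2015).

Bansal, N.; and Jiang, H. 2025. Quasi-Monte Carlo beyond Hardy–Krause. *SODA*.

Chen, F.; Chewi, S.; Daskalakis, C.; and Rakhlin, A. 2026. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chen, J.; and Yu, Y. 2026. Diffusion quasi-Monte Carlo. arXiv:2608.11055.

Dudley, R. M. 1969. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40.

Dwivedi, R.; Feldheim, O. N.; Gurel-Gurevich, O.; and Ramdas, A. 2019. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174.

Dwivedi, R.; and Mackey, L. 2024. Kernel thinning. *Journal of Machine Learning Research* 25.

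El Alaoui, A.; and Montanari, A. 2022. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68.

Ezeunala, E.; Jha, A. V.; and Jiang, H. 2026. Quasi-Monte Carlo beyond Hardy–Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921.

Goldfeld, Z.; Greenewald, K.; Niles-Weed, J.; and Polyanskiy, Y. 2020. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory* 66.

Janson, S. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

Jia, J.; Shen, L.; and Wang, G. 2026. Couple to control: joint initial noise design in diffusion models. arXiv:2605.11311.

Leluc, R.; Portier, F.; Segers, J.; and Zhuman, A. 2023. Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.

Li, G.; and Yan, Y. 2024. Adapting to unknown low-dimensional structures in score-based diffusion models. *NeurIPS*.

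Liu, S. 2024. Transport quasi-Monte Carlo. arXiv:2412.16416.

Newton, N. J. 1994. Variance reduction for simulated diffusions. *SIAM Journal on Applied Mathematics* 54.

Oates, C. J.; Cockayne, J.; Briol, F.-X.; and Girolami, M. 2019. Convergence rates for a class of estimators based on Stein's method. *Bernoulli* 25.

Owen, A. B. 2006. Halton sequences avoid the origin. *SIAM Review* 48.

Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62.

Wang, R. 2026. Denoising is Stein: moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043.

Zeng, Z.; and Chen, J. 2026. Flow matching transport for quasi-Monte Carlo integration. arXiv:2601.01072.
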